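# The Multiplication Power of Neural Networks: No Fixed Depth Achieves Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neurons a smooth network with $k$ hidden layers needs to multiply $d$ numbers to arbitrary accuracy, a question raised by Rolnick and Tegmark. We prove a superlinear lower bound at every fixed depth. It holds for the logistic, tanh, softplus and SiLU activations, with no restriction on the weights. For two hidden layers the answer is $d^2$ up to a factor $\log^2 d$, and we determine the trade-off between the two widths to the same precision. Computing a product as the exponential of a sum of logarithms is therefore near-optimal. We also show that the least depth allowing $O(d)$ neurons is $\log\log d$, up to a factor $O(\log\log\log d)$.

## 1 Introduction

Depth is widely believed to make neural networks economical. Multiplication is a basic test of this belief, since many approximation theorems assemble their networks from products of simpler functions.

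With a smooth activation, a network of fixed size can approximate $p(x)=x_1\cdots x_d$ as accurately as desired by changing only its weights. Let $m_k(d)$ be the least number of neurons for which this is possible with $k$ hidden layers. Lin, Tegmark and Rolnick [9] showed that $O(d)$ neurons suffice at depth $\lceil\log_2 d\rceil$, while one hidden layer needs exponentially many to reproduce the Taylor expansion of $p$. Rolnick and Tegmark [12, Section 5] asked what happens in between. They proved $m_k(d)=O(d^{1-1/k}2^{d^{1/k}})$, conjectured that $m_k(d)=2^{\Theta(d^{1/k})}$, and inferred that the depth should grow like $\log d$. To our knowledge, no lower bound beyond the linear one is known for any $k\ge2$.

Blanchard and Bennouna [1] took a different approach to multiplication in their study of Korobov functions. They write $p=\exp(\sum_i\ln x_i)$, use one layer for the logarithms and one for the exponential, and share the first layer among many products. Their networks are polynomial in $d$ but grow with the accuracy. If each logarithm cost a bounded number of neurons, this idea would give linear size at depth two, and further depth would be useless for multiplication. This does happen for some analytic activations (Remark 2.3). The question is whether it can happen for the standard ones, at any fixed depth.

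Existing lower bounds do not answer it. Recent depth separations concern ReLU networks [13] or smooth networks with bounded weights [11]. For sigmoid networks with unbounded weights and Boolean inputs, Li, Reichman, Williams and Wu [7] give a near-linear bound at depth two. Lower bounds for constant-depth algebraic circuits [8] do not apply, because $p$ is a single gate in that model. Moreover, specially designed activations make fixed-size networks universal [10, 2], so a proof must use the nature of the activation.

We make the following contributions.

- **No fixed depth achieves linear size.** For all $d,k\ge2$ we prove $m_k(d)\ge10^{-5}(d/\log_2 d)^{1+1/\gamma_k}$, where $\gamma_2=1$, $\gamma_3=4$, $\gamma_4=15$ and $\gamma_k<k!$ (Theorem 5.1). The weights are arbitrary. This is our main result.
- **Near-optimality of logarithm–exponential networks.** Two hidden layers of widths $N_1,N_2$ require $N_1\log(16N_2)=\Omega(d^2/\log d)$ (Theorem 5.2). Thus a first layer of width $d^{2-\delta}$ forces a second layer of width $2^{\Omega(d^\delta/\log d)}$. An accuracy-independent version of the network of [1] matches this trade-off within a factor $O(\log^2d)$ (Theorem 3.1).
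- **The depth needed for linear size.** We show that $48d$ neurons suffice with $2\lceil\log_2\log_2d\rceil$ hidden layers (Theorem 4.1). Conversely, size $d(\log d)^{O(1)}$ requires $(1-o(1))\log\log d/\log\log\log d$ hidden layers (Corollary 5.3).

| Quantity | Earlier upper bound | Upper bound, **this paper** | Lower bound, **this paper** |
|---|---|---|---|
| Neurons, depth 2 | $\sqrt d\,2^{\sqrt d}$ [12] | $d^2$ | $(d/\log d)^2$ |
| Neurons, fixed depth $k$ | $d^{1-1/k}2^{d^{1/k}}$ [12] | $d^{1+1/(2^{\lfloor k/2\rfloor}-1)}$ | $(d/\log d)^{1+1/\gamma_k}$ |
| Depth for $O(d)$ neurons | $\log d$ [9] | $\log\log d$ | $\log\log d/\log\log\log d$ |

*Table 1: The cost of multiplying $d$ numbers to arbitrary accuracy, up to constant factors.*

Table 1 collects these bounds. The upper bounds show that the growth conjectured in [12] is too fast. They are short combinations of known ideas, and they serve as the benchmark for our lower bounds. Besides the idea of [1], they use Ben-Or's interpolation trick (see [16], and [15] for its combination with the exponential). They also use the doubly exponential grouping that Safran, Reichman and Valiant [14] applied to the maximum.

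The closest precedents for the lower bounds are the shifted partial derivatives of Kayal [6] and their use by Forbes [4] to control initial monomials. Those arguments treat sums of powers of low-degree polynomials, whereas a hidden layer has no degree bound. We shift by products of the network's own features, which also makes an induction on depth possible. Our treatment of diverging weights draws on the Bautin ideal argument [5] and on the handling of exponentials in [3].

Section 2 sets up the model and the algebraic tools. Sections 3 and 4 give the shallow and deep constructions. Section 5 proves the lower bounds, with one reduction deferred to the Appendix.

## 2 Preliminaries

We write $\log$ for the logarithm in base 2 and set $\Omega=[0,1]^d$. A network with widths $(N_1,\dots,N_k)$ has $N_j$ neurons in its $j$-th hidden layer. A neuron $v$ computes $\sigma(g_v)$, where the preactivation $g_v$ is an affine function of the previous layer, or of $x$ in the first layer. The output is an affine function of the last hidden layer.

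The widths $(N_1,\dots,N_k)$ *approximate* $f$ if networks with these widths converge to $f$ uniformly on $\Omega$. Then $m_k(d)$ is the least value of $N_1+\dots+N_k$ among widths that approximate $p$. Our upper bounds hold on every bounded set and our lower bounds use only an arbitrarily small cube $[0,\delta]^d$. Both therefore apply to the centered cubes of [12].

Widths that approximate $p$ satisfy
$$N_1\ge d. \tag{1}$$
Otherwise each approximating network is constant along some unit direction. Passing to a limit direction $u$ gives $\sum_iu_i\partial_ip=0$, which is impossible because the $\partial_ip$ are distinct monomials.

### 2.1 Activation functions

Unless stated otherwise, $\sigma$ is real-analytic on $\mathbb R$ and is not a polynomial. Each of its derivatives has countably many zeros, so we can fix $z_0$ at which none vanishes. The next lemma is standard (see [12]).

**Lemma 2.1.** *Let $\theta$ be smooth near $0$ and let $b\ge1$. There are reals $c_0,\dots,c_b$ such that*
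$$c_0+\sum_{a=1}^bc_a\sigma(z_0+au)=\theta(u)+O(u^{b+1}).$$

*Proof.* For $1\le j\le b$, the coefficient of $u^j$ on the left is $\frac{\sigma^{(j)}(z_0)}{j!}\sum_ac_aa^j$. The matrix $(a^j)_{1\le a,j\le b}$ is invertible, and $c_0$ adjusts the constant term. ∎

After rescaling, one neuron approximates the identity on any compact set. Hence $m_{k+1}(d)\le m_k(d)+1$.

**Definition 2.2.** The activation $\sigma$ has *exponential tails* if near each of $+\infty$ and $-\infty$ it can be written as
$$\sigma(z)=\psi(z,e^{\kappa z}).$$
Here $\kappa$ is a real number such that $e^{\kappa z}\to0$ at that end. The function $\psi(z,u)$ is a finite sum of terms $z^iu^{-j}\theta(u)$, with integers $i,j\ge0$ and $\theta$ analytic at $0$. Both $\kappa$ and $\psi$ may depend on the end.

With $u=e^{-z}$, the logistic, softplus and SiLU functions equal $1/(1+u)$, $z+\ln(1+u)$ and $z/(1+u)$, and similar formulas hold at $-\infty$. The tanh, Mish and exponential activations also have exponential tails.

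**Remark 2.3.** A lower bound needs some condition at infinity. Consider the analytic increasing function $\sigma(z)=\ln(1+\ln(1+e^z))$. As $t\to\infty$, we have $\exp(\sigma(tx)-\ln t)\to x$ uniformly on $[0,1]$, and $e^t\sigma(z-t)\to e^z$ uniformly on compact sets. For this activation, the construction of [1] shows that the widths $(d,1)$ approximate $p$.

### 2.2 Initial monomials

To describe sequences of networks, we need power series whose coefficients may be infinitely large or small. On a first reading one may take $\mathbb K=\mathbb R$ and $\mathcal S=\mathbb R[[x]]$.

Let $\mathbb K$ be an ordered field containing $\mathbb R$. An element $c$ is *finite* if $|c|$ is less than some real number. It then differs from a unique real number $\operatorname{st}(c)$ by less than every positive real. The map $\operatorname{st}$ is a ring homomorphism on finite elements, and we apply it to series coefficientwise.

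A *tame algebra* is a $\mathbb K$-subalgebra $\mathcal S\subset\mathbb K[[x_1,\dots,x_d]]$, closed under the derivatives $\partial_i$, with the following property. Every nonzero $f\in\mathcal S$ can be written as $f=cf_0$, where $c\in\mathbb K$, all coefficients of $f_0$ are finite, and $\operatorname{st}(f_0)\ne0$.

The real series $\operatorname{st}(f_0)$ is determined by $f$ up to a nonzero real factor. Order exponents by total degree and then lexicographically. Let $\operatorname{in}(f)\in\mathbb N^d$ be the least exponent occurring in $\operatorname{st}(f_0)$, and let $\nu(f)$ be its number of nonzero coordinates. For $T\subset\{1,\dots,d\}$, write $\partial_T=\prod_{i\in T}\partial_i$ and let $\mathbf 1_T$ be the indicator vector of $T$.

**Lemma 2.4.** *Let $f,g$ be nonzero elements of a tame algebra.*

1. *$\operatorname{in}(fg)=\operatorname{in}(f)+\operatorname{in}(g)$.*
2. *If $T\subset\operatorname{supp}\operatorname{in}(f)$, then $\operatorname{in}(\partial_Tf)=\operatorname{in}(f)-\mathbf 1_T$.*
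3. *The nonzero elements of a finite-dimensional $\mathbb K$-subspace $W$ have exactly $\dim W$ distinct initial exponents.*

*Proof.* The first two statements hold for real series, and $\operatorname{st}$ commutes with products and derivatives.

For the third, suppose that normalized series with distinct initial exponents satisfy a nontrivial linear relation. Divide by its largest coefficient and apply $\operatorname{st}$. This gives a nontrivial relation among real series with distinct least exponents, which is impossible. So there are at most $\dim W$ initial exponents.

Conversely, let $\alpha$ be one of them. The elements of $W$ whose $x^\alpha$ coefficient vanishes form a hyperplane in which $\alpha$ is not an initial exponent. Induction on $\dim W$ completes the proof. ∎

## 3 The Multiplication Power of Shallow Neural Networks

We first remove the dependence on accuracy from the construction of [1].

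**Theorem 3.1.** *For every integer $1\le b\le d$, the widths*
$$N_1=db,\qquad N_2=d(b+1)^{\lceil d/b\rceil}$$
*approximate $p$, uniformly on any bounded set. In particular, $m_2(d)\le3d^2$.*

The idea is to replace $\ln x_i$ by $\ln(1+tx_i)$, of which only finitely many Taylor coefficients matter. The same first-layer neurons serve all values of $t$.

*Proof.* The first layer consists of the neurons $\sigma(z_0+ax_i)$ for $1\le a\le b$ and $1\le i\le d$. By Lemma 2.1, for each $t\in\{0,\dots,b\}$ an affine combination of them computes
$$\lambda_t(x_i)=\ln(1+tx_i)+O(x_i^{b+1}).$$

Partition the variables into $\lceil d/b\rceil$ blocks of size at most $b$. For a block $B$ of size $q$, set
$$Q_B(x)=\frac1{q!}\sum_{t=0}^q(-1)^{q-t}\binom qt\exp\Big(\sum_{i\in B}\lambda_t(x_i)\Big).$$
The exponential equals $\prod_{i\in B}(1+tx_i)+O(|x|^{b+1})$. The $q$-th finite difference in $t$, divided by $q!$, extracts the leading coefficient of this polynomial in $t$. Hence $Q_B=\prod_{i\in B}x_i+O(|x|^{q+1})$, and
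$$\prod_BQ_B=p+O(|x|^{d+1}).$$

Expanding the left side gives a linear combination of at most $(b+1)^{\lceil d/b\rceil}$ exponentials. Each exponent is an affine function of the first layer and vanishes at $x=0$. By Lemma 2.1, we can replace each exponential by $d$ second-layer neurons with error $O(|x|^{d+1})$.

The resulting network satisfies $F=p+O(|x|^{d+1})$. The networks $\delta^{-d}F(\delta x)$ have the same widths and converge to $p$ uniformly on bounded sets as $\delta\to0$. Taking $b=d$ gives the last statement. ∎

For every $b$, these widths satisfy $N_1\log(16N_2)=O(d^2\log d)$.

## 4 The Multiplication Power of Deep Neural Networks

Each round of multiplications leaves fewer numbers, so the next round can afford larger groups.

**Theorem 4.1.** *For $d,k\ge2$,*
$$m_k(d)\le6k\,d^{1+1/(2^{\lfloor k/2\rfloor}-1)}.$$
*For $d\ge3$, there is $k\le2\lceil\log\log d\rceil$ such that $m_k(d)\le48d$.*

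*Proof.* Choose group sizes $b_1,\dots,b_h$, and put $B_0=1$ and $B_j=b_1\cdots b_j$. Assume $B_h\ge d$. In round $j$, divide the remaining $\lceil d/B_{j-1}\rceil$ numbers into as few groups of size at most $b_j$ as possible. Multiply each group using Theorem 3.1.

The affine outputs of one round are absorbed into the preactivations of the next, so there are $2h$ hidden layers. Uniform convergence on bounded sets is preserved under these compositions. A group of size $q$ costs at most $3q^2\le3b_jq$ neurons. Round $j$ therefore costs at most $6d\,b_j/B_{j-1}$ neurons if $B_{j-1}<d$, and at most $3$ otherwise.

For the first statement, take $h=\lfloor k/2\rfloor$, $b=\lceil d^{1/(2^h-1)}\rceil$ and $b_j=b^{2^{j-1}}$. Then $B_h\ge d$ and $b_j/B_{j-1}=b$. The total cost is at most $12h\,d^{1+1/(2^h-1)}$, plus one neuron if $k$ is odd.

For the second, take $B_j=2^{2^j+j-1}$ and stop at the first $h$ with $B_h\ge d$. Then $h\le\lceil\log\log d\rceil$ and $b_j/B_{j-1}=2^{3-j}$. The total cost is at most $6d\sum_{j\ge1}2^{3-j}=48d$. ∎

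## 5 No Fixed Depth Achieves Linear Size

We now turn to lower bounds. Until Section 5.4, the activation has exponential tails and the weights are unrestricted. Define
$$\gamma_1=0,\qquad\gamma_{j+1}=j(\gamma_j+1).$$
An induction gives $\gamma_j<j!$.

**Theorem 5.1.** *For all $d,k\ge2$,*
$$m_k(d)\ge10^{-5}\Big(\frac d{\log d}\Big)^{1+1/\gamma_k}.$$

**Theorem 5.2.** *If $d\ge2$ and the widths $(N_1,N_2)$ approximate $p$, then*
$$N_1\log(16N_2)\ge\frac{d^2}{4480\log d}.$$

**Corollary 5.3.** *Fix $A>0$. If $m_k(d)\le d(\log d)^A$, then as $d\to\infty$,*
$$k\ge(1-o(1))\frac{\log\log d}{\log\log\log d}.$$

All three follow from one structural fact: a limit of small networks contains a monomial in few variables.

**Theorem 5.4.** *Suppose that the widths $(N_1,\dots,N_k)$ approximate a function $f$ that agrees near the origin with a nonzero convergent power series. Put $M=N_1+\dots+N_{k-1}$. Then this series contains a monomial in $s$ distinct variables, where for all $R_0,\dots,R_{k-1}\ge12$,*
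$$s\le280M\sum_{j=1}^{k-1}\frac{R_{j-1}^{\,j-1}\log(4R_j)}{R_j}+4R_{k-1}^{\,k-1}\log(16N_k). \tag{2}$$

The proof rests on the differential form of the identity used in Section 3. Since $\ln p=\sum_i\ln x_i$, we have $\partial_Tp/p=\prod_{i\in T}x_i^{-1}$. Multiplying by these fractions greatly enlarges any space whose initial monomials involve few variables. On the other hand, differentiating a network only multiplies by features of its lower layers. We will find a space, spanned by products of these features, that grows little under such multiplications.

### 5.1 From sequences of networks to formal networks

The counting argument uses only the chain rule, which we isolate in a definition.

**Definition 5.5.** A *formal network* with widths $(N_1,\dots,N_k)$ over a tame algebra $\mathcal S$ assigns to each neuron $v$ elements $G_v$, $\widetilde G_v$ and $Y_{v,a}$, $a\in\mathbb N^2$, of $\mathcal S$ such that:

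- $G_v$ and $\widetilde G_v$ lie in the $\mathbb K$-span of $1,x_1,\dots,x_d$ and the elements $Y_{u,0}$ with $u$ in an earlier layer;
- for all $i$ and $a$,
$$\partial_iY_{v,a}=Y_{v,a+(1,0)}\,\partial_iG_v+Y_{v,a+(0,1)}\,\partial_i\widetilde G_v. \tag{3}$$

An *output* is a $\mathbb K$-linear combination of $1$ and the elements $Y_{v,0}$ with $v$ in layer $k$.

A single real network gives a formal network over $\mathbb R[[x]]$. Take $G_v$ and $Y_{v,(a,0)}$ to be the Taylor series of $g_v$ and $\sigma^{(a)}(g_v)$, and set the other elements to zero. A convergent sequence of networks is harder to handle, because uniform convergence does not imply convergence of Taylor coefficients. The second argument $\widetilde G_v$ accounts for neurons whose preactivations diverge.

**Proposition 5.6.** *Under the assumptions of Theorem 5.4, there is a formal network with the same widths, over some tame algebra, with an output $Y$ whose coefficients are finite and satisfy $\operatorname{st}(Y)=f$.*

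*Proof.* See Appendix A. ∎

### 5.2 Proof of Theorem 5.4: Initial monomials involve few variables

Fix a formal network. Call the elements $Y_{v,a}$ *generators*, and give $Y_{v,a}$ the weight $\max(1,a_1+a_2)$. For real $w\ge0$, let $U_j(w)$ be the span of all products of generators from layers $1,\dots,j$ with total weight at most $w$. The empty product is included, so $U_0(w)=\mathbb K$. Let $s_j(w)$ be the largest value of $\nu$ on $U_j(w)\setminus\{0\}$.

Clearly $U_j(w)U_j(w')\subset U_j(w+w')$. For $v$ in layers $1,\dots,j$, we also have
$$\partial_iG_v,\ \partial_i\widetilde G_v\in U_{j-1}(j-1),\qquad\partial_iU_j(w)\subset U_j(w+j). \tag{4}$$
The first statement follows from (3) by induction on $j$, since each earlier layer contributes at most one generator of weight one. The second follows from the first and the Leibniz rule.

We begin by finding a space that grows slowly.

**Lemma 5.7.** *Let $j\le k-1$ and $R\ge12$. The number of products in the definition of $U_j(w)$ is at most $(R/2)^w\,2^{35M/R}$. Moreover, there is an integer $0\le w^*\le35M/R$ such that, for all integers $h\ge0$,*
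$$\dim U_j(w^*+h)\le R^h\dim U_j(w^*).$$

*Proof.* There are at most $3^aM$ generators of weight $a$. For $0<z\le1/6$, the number of products of weight at most $w$ is therefore at most
$$z^{-w}\prod_{a\ge1}(1-z^a)^{-3^aM}\le z^{-w}\exp\Big(2M\sum_{a\ge1}(3z)^a\Big)\le z^{-w}e^{12Mz}.$$
Take $z=2/R$ and use $e^{24}\le2^{35}$ to obtain the first statement.

It follows that $R^{-w}\dim U_j(w)\le2^{35M/R-w}$. The left side equals $1$ at $w=0$ and is less than $1$ for $w>35M/R$. Let $w^*$ maximize it over the nonnegative integers. ∎

The next lemma passes from one layer to the next.

**Lemma 5.8.** *Let $1\le j\le k$ and $R\ge12$. Let $g\ne0$ be a linear combination of at most $A$ products, each consisting of at most $q$ generators from layers $1,\dots,j$. If $r\ge1$ is an integer with $2^r\ge4^qA$, then*
$$\nu(g)\le s_{j-1}(35M/R)+4rR^{j-1}.$$

*Proof.* Put $D=\nu(g)-s_{j-1}(35M/R)$. We may assume $D\ge r$. Take $w^*$ from Lemma 5.7, applied to the first $j-1$ layers, and define
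$$U=U_{j-1}(w^*),\qquad W=\operatorname{span}\{u\,\partial_Tg:\ u\in U,\ |T|=r\}.$$
We estimate $\dim W$ from both sides.

*Lower estimate.* Let $\alpha=\operatorname{in}(g)$, and let $\beta$ be one of the $\dim U$ initial exponents of $U$. The set $\operatorname{supp}\alpha\setminus\operatorname{supp}\beta$ has at least $D$ elements. For each of its $r$-element subsets $T$, Lemma 2.4 shows that $\alpha+\beta-\mathbf 1_T$ is an initial exponent of $W$.

These exponents are distinct for distinct pairs $(\beta,T)$, because $T$ is the set of negative coordinates of $\beta-\mathbf 1_T$. Thus
$$\dim W\ge\binom Dr\dim U\ge(D/r)^r\dim U.$$

*Upper estimate.* Consider one of the products $\prod_lY_{v_l,a_l}$ occurring in $g$. We claim that each of its derivatives of order $r$ is a sum of terms
$$u'\prod_lY_{v_l,\,a_l+e_l},\qquad u'\in U_{j-1}((j-1)r),\quad e_l\in\mathbb N^2,\quad\sum_l|e_l|_1\le r.$$
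Indeed, a derivative falls either on $u'$ or on one of the displayed generators. By (3) and (4), the weight of $u'$ increases by at most $j-1$ in both cases, and at most one index increases by one.

There are at most $\binom{2q+r}r\le4^q2^r$ choices of $(e_l)$. Hence $W$ lies in a sum of at most $A4^q2^r\le4^r$ spaces, each a fixed element times $U_{j-1}(w^*+(j-1)r)$. By the choice of $w^*$,
$$\dim W\le4^rR^{(j-1)r}\dim U.$$

Comparing the two estimates gives $D\le4rR^{j-1}$. ∎

*Proof of Theorem 5.4.* Take the formal network and the output $Y$ of Proposition 5.6. Put $w_j=35M/R_j$. We claim that for $1\le j\le k-1$,
$$s_j(w_j)\le s_{j-1}(w_{j-1})+8w_j\log(4R_j)\,R_{j-1}^{\,j-1}. \tag{5}$$

If $w_j<1$, the left side is zero. Otherwise, by Lemma 5.7, every element of $U_j(w_j)$ is a combination of at most $R_j^{w_j}$ products of at most $w_j$ generators. Apply Lemma 5.8 with $R=R_{j-1}$ and
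$$r=\lceil w_j\log(4R_j)\rceil\le2w_j\log(4R_j).$$
This proves (5).

Now apply Lemma 5.8 to $Y$, with $j=k$, $R=R_{k-1}$, $A=N_k+1$, $q=1$ and $r=\lceil\log(N_k+1)\rceil+2\le\log(16N_k)$. We obtain
$$\nu(Y)\le s_{k-1}(w_{k-1})+4R_{k-1}^{\,k-1}\log(16N_k).$$
Since $s_0=0$, summing (5) gives (2) with $s=\nu(Y)$. Finally, $\operatorname{in}(Y)$ is the exponent of a monomial of $f$. ∎

### 5.3 Proofs of the lower bounds

For $f=p$, inequality (2) holds with $s=d$.

*Proof of Theorem 5.1.* Let $N=m_k(d)$. We may assume $N\le d^2$, so that $\log(16N_k)\le6\log d$. Set
$$X=\Big(\frac d{48\log d}\Big)^{1/\gamma_k}.$$
We claim that $N\ge dX/(1120\log d)$. If $X<12$, this follows from (1).

Otherwise take $R_j=X^{\gamma_j+1}$ for $j\ge1$, so that $R_{j-1}^{\,j-1}=X^{\gamma_j}$. The last term of (2) is at most $d/2$. We also have
$$\sum_{j=1}^{k-1}\log(4R_j)\le2(k-1)(\gamma_{k-1}+1)\log X=2\gamma_k\log X\le2\log d.$$
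Thus (2) gives $d/2\le560N(\log d)/X$, which proves the claim. The theorem follows because $1120\cdot48<10^5$. ∎

*Proof of Theorem 5.2.* Set $R=d/(8\log(16N_2))$. We must show that $N_1\ge dR/(560\log d)$. If $R<12$, this follows from (1). Otherwise, (2) with $R_1=R$ gives $d/2\le280N_1\log(4R)/R$, and $4R\le d$. ∎

*Proof of Corollary 5.3.* Since $m_2\le m_1+1$, Theorem 5.1 excludes $k=1$ for large $d$. For $k\ge2$, it gives $(d/\log d)^{1/\gamma_k}\le10^5(\log d)^{A+1}$. Hence $k^k\ge\gamma_k=\Omega(\log d/\log\log d)$. Therefore $k\log k\ge(1-o(1))\log\log d$, and the result follows. ∎

### 5.4 Generalization to other activations and targets

The bounds of Theorems 5.1 and 5.2 hold in three further settings.

- **Analytic activations with bounded hidden weights.** Let $\sigma$ be any real-analytic function, such as GELU, arctan or sine. Suppose that the hidden weights and biases stay bounded as the error tends to zero. The bound may depend on $d$, and the output weights are free. Then all preactivations are bounded, and Appendix A never uses the tail condition.
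- **Taylor approximation.** Let $\sigma$ be any $C^\infty$ function. As in [9], require that the Taylor polynomial of order $d$ of the network be $p$. Its Taylor series is an output of a formal network over $\mathbb R[[x]]$ with initial exponent $(1,\dots,1)$, so Section 5.2 applies directly. Inequality (1) follows by differentiating along the kernel of the first layer.
- **Functions vanishing on the faces.** Replace $p$ by any nonzero analytic function that vanishes on all faces $\{x_i=0\}$, such as an analytic Korobov function. Every monomial then contains all $d$ variables, so $s=d$ in (2). The first derivatives have distinct initial exponents, so (1) also holds.

## 6 Conclusion and Discussion

For the standard smooth activations, no fixed number of layers multiplies $d$ numbers with $O(d)$ neurons, whatever the weights. Two hidden layers need nearly $d^2$ neurons, and the logarithm–exponential architecture is near-optimal along the whole trade-off between their widths. Linear size first becomes possible at depth $(\log\log d)^{1+o(1)}$.

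Three questions remain. First, we do not determine the exponent of $m_k(d)$ for $k\ge3$. Its excess over $1$ lies between $1/k!$ and $1/(2^{\lfloor k/2\rfloor}-1)$. The factorial comes from the term $R^{j-1}$ in Lemma 5.8. Replacing this term by $R^{O(1)}$ would also remove the factor $\log\log\log d$ from Corollary 5.3.

Second, our lower bounds show that a smaller network has a positive error floor, but they do not estimate it. A quantitative version would connect them with the accuracy-dependent bounds of [1].

Finally, GELU and arctan with unrestricted weights fall outside Definition 2.2. By Remark 2.3, a proof for them must use their behavior at infinity.

## Appendix A. Proof of Proposition 5.6

Let $F_n$ be networks with the given widths that converge to $f$. We separate the diverging parts of their preactivations and treat the exponentials of these parts as constants.

We use two classical facts about the ring $\mathbb R\{x,y\}$ of real power series convergent near the origin. It is Noetherian. Also, every ideal $J$ satisfies $J=\bigcap_r(J+\mathfrak n^r)$, where $\mathfrak n$ is the maximal ideal (Krull's intersection theorem).

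### A.1 Limits and scales

Fix a free ultrafilter $\omega$ on $\mathbb N$. Fix also an ultrafilter $\mathcal U$ on $\Omega$ containing every set $(0,\delta)^d\setminus Z$, where $0<\delta\le1$ and $Z$ is Lebesgue-null. We say "for most $x$" to mean "on a set in $\mathcal U$".

Identify two real functions on $\Omega\times\mathbb N$ if, for most $x$, they agree for $\omega$-almost all $n$. The classes form an ultrapower of $\mathbb R$, hence an ordered field $\mathbb L$. Functions of $n$ alone form a subfield $\mathbb K_0$, which contains the weights and biases. The coordinates of $x$ define $\xi\in\mathbb L^d$, and each preactivation defines an element $g_v\in\mathbb L$.

For $\eta\in\mathbb L$, consider $\lim_\omega\eta(x,n)\in[-\infty,\infty]$. Call $\eta$ *bounded* if this limit is real for most $x$, and *negligible* if it is zero for most $x$. An unbounded element has limit $+\infty$ for most $x$, or limit $-\infty$ for most $x$. A negligible element is smaller in absolute value than every positive real.

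Go through the neurons layer by layer. Keep $g_v$ if it is outside the real span of $\mathbb K_0$, the bounded elements and the preactivations already kept. Let $h=(h_1,\dots,h_l)$ be the kept preactivations. Then:

- **(a)** $c+\langle\tau,h\rangle$ is unbounded whenever $c\in\mathbb K_0$ and $\tau\in\mathbb R^l\setminus\{0\}$.
- **(b)** For each $v$, there are $c_v\in\mathbb K_0$ and $\tau_v\in\mathbb R^l$ such that $g_v-c_v-\langle\tau_v,h\rangle$ is bounded. Only preactivations from the layer of $v$ or earlier layers occur in $\langle\tau_v,h\rangle$.

A *scale of degree $\tau$* is an element $ce^{\langle\tau,h\rangle}$ with $c\in\mathbb K_0$. Products and quotients of nonzero scales are scales. They have the following property.

- **(c)** A bounded scale equals $a+\mu$, where $a$ is real and $\mu$ is a negligible scale. If its degree is nonzero, then $a=0$.

For degree zero, take $a=\lim_\omega c$. For nonzero degree and $c\ne0$, the element $\ln|c|+\langle\tau,h\rangle$ is unbounded by (a). The scale is then either negligible or unbounded.

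### A.2 Construction of the tame algebra

An *expression* $\mu_0\Phi(x,\mu)$ consists of a scale $\mu_0$, a finite tuple $\mu$ of negligible scales, and a series $\Phi=\sum_\alpha\Phi_\alpha(y)x^\alpha\in\mathbb R\{x,y\}$. Its *series* and its *value* are, respectively,
$$\sum_\alpha\mu_0\Phi_\alpha(\mu)x^\alpha\in\mathbb L[[x]],\qquad\mu_0\Phi(\xi,\mu)\in\mathbb L.$$

Products of expressions are expressions. So are sums: factor out the leading scale of larger absolute value and apply (c) to the ratio. Both operations respect series and values.

Call an expression *reduced* if $\mu_0\ne0$ and $\Phi(x,0)$ is a nonzero series. Its series is then nonzero, because $\Phi_\alpha(\mu)-\Phi_\alpha(0)$ is negligible. Moreover, the zero set of a nonzero analytic function is null. Hence, for a reduced expression,
$$\lim_\omega\Phi(\xi,\mu)=\Phi(x,0)\in\mathbb R\setminus\{0\}\quad\text{for most }x. \tag{6}$$

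**Lemma A.1.** *Every expression either has series and value zero, or has the same series and value as a reduced expression.*

*Proof.* Assume $\mu_0\ne0$. Write $\mu_i=c_ie^{\langle\tau_i,h\rangle}$, and give the variable $y_i$ the degree $\tau_i$. Let $\Phi_{\alpha,\tau}$ be the part of $\Phi_\alpha$ of degree $\tau$. It converges, being a subseries of an absolutely convergent series.

Wherever $\mu(x,n)$ lies in a polydisc of absolute convergence, we can factor $e^{\langle\tau,h\rangle}$ out of every term of $\Phi_{\alpha,\tau}(\mu)$. What remains is an absolutely convergent series in the numbers $c_i(n)$, which depends on $n$ alone. Thus $\Phi_{\alpha,\tau}(\mu)$ is a scale of degree $\tau$.

The ideal $J\subset\mathbb R\{x,y\}$ generated by all the $\Phi_{\alpha,\tau}$ is generated by finitely many of them, say $\varphi_1,\dots,\varphi_t$, of degrees $\rho_1,\dots,\rho_t$. For every $r$, subtracting finitely many terms $x^\alpha\Phi_{\alpha,\tau}$ from $\Phi$ leaves an element of $\mathfrak n^r$. Krull's theorem gives $\Phi\in J$, so
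$$\Phi(x,y)=\sum_i\varphi_i(y)\Psi_i(x,y),\qquad\Psi_i\in\mathbb R\{x,y\}. \tag{7}$$

If all $\varphi_i(\mu)$ vanish, then so do the series and the value. Otherwise, suppose that $\varphi_1(\mu)$ has the largest absolute value. By (c),
$$\varphi_i(\mu)/\varphi_1(\mu)=a_i+\mu_i',$$
where $\mu_i'$ is a negligible scale and the real number $a_i$ vanishes unless $\rho_i=\rho_1$. Our expression has the same series and value as
$$\mu_0\varphi_1(\mu)\,\Phi'(x,\mu,\mu'),\qquad\Phi'=\sum_i(a_i+y_i')\Psi_i(x,y).$$

It remains to check that this expression is reduced. Write $\varphi_1=\Phi_{\alpha,\rho_1}$. Taking the coefficient of $x^\alpha$ in (7), and then its part of degree $\rho_1$, gives
$$\varphi_1=\sum_i\varphi_i\,(\Psi_i)_{\alpha,\rho_1-\rho_i}.$$
Evaluate at $\mu$, divide by $\varphi_1(\mu)$ and take limits. Since $a_i=0$ unless $\rho_i=\rho_1$, we obtain $1=\sum_ia_i(\Psi_i)_\alpha(0)$. This is the coefficient of $x^\alpha$ in $\Phi'(x,0,0)$. ∎

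Let $\mathcal S$ be the set of series of expressions, and let $\mathbb K$ be the set of constant series in $\mathcal S$.

**Lemma A.2.** *The set $\mathbb K$ is a subfield of $\mathbb L$ containing $\mathbb K_0$, and $\mathcal S$ is a tame algebra over $\mathbb K$. The value depends only on the series and defines a ring homomorphism $\mathcal S\to\mathbb L$. Moreover:*

1. *An element with bounded value has an expression with $\mu_0=1$.*
2. *An element with negligible value has only negligible coefficients.*

*Proof.* The set $\mathcal S$ is a ring closed under the $\partial_i$. All scales, and all coefficients of elements of $\mathcal S$, belong to $\mathbb K$. Applying Lemma A.1 to the difference of two expressions shows that the value depends only on the series.

If a nonzero constant series has the reduced expression $\mu_0\Phi(x,\mu)$, then $\Phi(x,0)$ is a nonzero constant. So $\Phi$ is invertible, and $\mu_0^{-1}(1/\Phi)(x,\mu)$ represents the inverse. Hence $\mathbb K$ is a field.

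For any reduced expression, the coefficients of $\Phi(x,\mu)$ are finite and their standard parts form the nonzero series $\Phi(x,0)$. Hence $\mathcal S$ is tame.

Finally, by (6), the value of a reduced expression is bounded, or negligible, exactly when $\mu_0$ is. Statement 2 follows at once. For statement 1, use (c) to absorb $\mu_0$ into $\Phi$. ∎

### A.3 Construction of the formal network

We proceed layer by layer, arranging that $G_v$ has value $g_v$ and that $Y_{v,0}$ has value $\sigma(g_v)$.

Suppose that the earlier layers are constructed. For each neuron $v$ in the current layer, define $G_v$ by applying its weights and bias, which lie in $\mathbb K_0$, to the elements $Y_{u,0}$ of the previous layer. In the first layer, apply them to $x_1,\dots,x_d$. Then $G_v$ has value $g_v$.

Let $u_i$ be the neuron whose preactivation is $h_i$, and put
$$\widetilde G_v=G_v-c_v-\sum_i\tau_{v,i}G_{u_i}.$$
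By (b), this element is already defined, lies in the span required by Definition 5.5, and has bounded value. There are two cases.

*The preactivation $g_v$ is bounded.* By Lemma A.2, we can write $G_v=\Phi(x,\mu)$. Since $\sigma$ is analytic at $\Phi(0,0)$, each $\sigma^{(a)}\circ\Phi$ is a convergent series. Set
$$Y_{v,(a,0)}=(\sigma^{(a)}\circ\Phi)(x,\mu),\qquad Y_{v,(a,a')}=0\quad\text{for }a'>0.$$
The chain rule gives (3), and $Y_{v,0}$ has value $\sigma(g_v)$.

*The preactivation $g_v$ is unbounded.* Take $\kappa$ and $\psi$ from Definition 2.2, at the end to which $g_v$ tends. By (b), the nonzero scale
$$\mu_v=e^{\kappa(c_v+\langle\tau_v,h\rangle)}$$
is negligible. By Lemma A.2, we can write $\widetilde G_v=\Phi(x,\mu)$. Then $\mu_ve^{\kappa\widetilde G_v}$ belongs to $\mathcal S$ and has value $e^{\kappa g_v}$. Set
$$Y_{v,(a,a')}=\big[\partial_z^{\,a}(\kappa u\,\partial_u)^{a'}\psi\big]\big(G_v,\ \mu_ve^{\kappa\widetilde G_v}\big).$$
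These elements belong to $\mathcal S$. Indeed, a term $z^iu^{-j}\theta(u)$ contributes $G_v^i\mu_v^{-j}$ times the convergent series $e^{-j\kappa\Phi}\,\theta(y'e^{\kappa\Phi})$, evaluated at $(y,y')=(\mu,\mu_v)$. The chain rule again gives (3), and $Y_{v,0}$ has value $\psi(g_v,e^{\kappa g_v})=\sigma(g_v)$.

This completes the formal network. Define $Y$ using the output weights and bias. Its value is the class of $(x,n)\mapsto F_n(x)$. The convergent series $f$ also belongs to $\mathcal S$, and $F_n\to f$ shows that $Y-f$ has negligible value. By Lemma A.2, all coefficients of $Y-f$ are negligible. Hence the coefficients of $Y$ are finite and $\operatorname{st}(Y)=f$. ∎
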